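\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\val}{val}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbf{T}}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\title{\bf Cross-Layer Attacks in the Long Run: A Minimax Hautus Test and Stationary Equilibria for LQG Games with Controlled Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines when a linear Gaussian plant can be defended indefinitely against an attacker who jams observations and injects physical inputs. The players compete, in mixed strategies, over raw measurements sent through a finite-state channel whose state is public. For an arbitrary system matrix $A$, we prove that the defender can make the estimation error exponentially bounded in mean square if and only if a \emph{minimax Hautus test} holds. The test examines one eigenvector of an explicit power of $A$ at a time. It compares the growth of that vector with the attacker's ability to keep it unseen.

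Suppose further that the weights and noise covariances are positive definite, the game Riccati equation has an admissible solution, and the channel is connected. The same test is then necessary and sufficient for the average-cost Shapley equation to have a nonnegative solution of linear growth. With the Riccati solution as terminal weight, the resulting stationary strategies are optimal up to a bounded error at every horizon. On irreducible channels, including all memoryless ones, the cost per stage diverges whenever the test fails, even with equality. Finally, a stabilizable plant that passes the test can be given finite mean-square gain against an attacker who hides its input and knows all the noise.
\end{abstract}

\section{Introduction}

A cyber-physical system can be attacked through its plant and its network at once. Huang, Xiong and Zhu \cite{HXZ} modeled such attacks as a zero-sum linear quadratic Gaussian (LQG) game with controlled observations. Both players drive the plant, and their observation and jamming decisions determine whether a measurement arrives. Over a finite horizon, these authors showed that the controls are linear in the Kalman estimate and that the remaining game is played on the error covariance. They found that simultaneous decisions may have no pure equilibrium and that information can hurt the defender. They left mixed strategies and the infinite horizon for future work.

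Over an infinite horizon, the first question is whether the plant can be defended at all. The second is whether the game has a value and an equilibrium. Three features make these questions difficult. A raw measurement reveals only part of the state, so the attacker can concentrate on whichever direction the defender neglects. The covariance ranges over an unbounded continuum and is never reset. The stage cost is also unbounded, and it need not be monotone or concave in the covariance.

Exact stability conditions are known when the defender does not influence the measurements. The critical loss probability of Sinopoli et al.\ \cite{Sin} was identified by Park and Sahai \cite{PS} in terms of eigenvalue cycles. Marelli et al.\ \cite{MSRF} treated random measurement equations with an exogenous law, leaving the boundary case undecided. Worst-case erasures were studied in \cite{PS2,JKH}. For a scheduler without an opponent, the average-cost problem was solved in \cite{WA,HCA} under the \emph{assumption} that a stabilizing schedule exists. Hmedi, Carroll and Arapostathis \cite{HCA} showed that the stabilizable loss rates are bounded by a critical surface, and they computed it for independent scalar systems. Jamming games such as \cite{Li,Ding} let the sensor transmit a full state estimate, so each delivery resets the covariance. General game theory does not settle the matter, since a zero-sum game with a hidden state and public signals can fail to have a long-run value \cite{Zil,CLSZ}.

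In this work, we answer both questions for games in which the two players act on a finite-state channel with a public state. The answers depend on one number $\Lambda$, defined in \eqref{eq:Lambda}.
\begin{enumerate}
\item For every system matrix and every such channel, the defender can make the expected covariance exponentially bounded against all attackers if and only if $\Lambda<1$ (Theorem~\ref{th:test}). Thus a defender who can protect each single direction, announced in advance, can protect all directions at once.
\item Under Assumption~\ref{as:1} on the physical layer, and on a connected channel, $\Lambda<1$ yields a long-run value and a stationary mixed equilibrium. On an irreducible channel, $\Lambda\ge1$ makes the cost per stage diverge (Theorem~\ref{th:value}). This dichotomy covers the simultaneous-move model of \cite{HXZ} with time-invariant, positive definite data.
\item For a stabilizable plant, $\Lambda<1$ also gives a finite gain against a hidden physical attack coordinated with the jamming. On irreducible channels the condition is again necessary (Theorem~\ref{th:hidden}).
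\end{enumerate}

Eigenvalue cycles come from \cite{PS}, and Skolem's theorem was applied to lost measurements in \cite{JKH}. We also use Bang's choice of signs \cite{Bang}, a Riccati contraction in the spirit of \cite{Bou}, and the vanishing discount method, as in \cite{WA,HCA}. The main new steps are a strategy that pursues one unseen direction at a time and a comparison estimate that does not require a monotone or concave value function.

Section~\ref{sec:model} formulates the game. Section~\ref{sec:theory} states and proves the results. Section~\ref{sec:num} evaluates the test in four examples.

\section{Problem Formulation}\label{sec:model}

The plant is
\begin{equation}\label{eq:plant}
x_{n+1}=Ax_n+B^du^d_n+B^au^a_n+w_n,\qquad x_n\in\mathbb R^q,
\end{equation}
where $u^d_n$ and $u^a_n$ are the inputs of the defender and the attacker. The real matrix $A$ is arbitrary.

The channel has a finite state set $\mathcal Z$ and a finite outcome set $\mathcal S$. At stage $n$, the defender chooses $i_n$ and the attacker simultaneously chooses $j_n$, from finite sets that may depend on the channel state $z_n$. The outcome $s_n$ and the next state $z_{n+1}$ are drawn from a kernel $\kappa(s,z'\mid z_n,i_n,j_n)$. Both players receive
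\begin{equation}\label{eq:obs}
y_n=D_{s_n}x_n+v_n
\end{equation}
and then choose their inputs. A lost packet corresponds to $D_s=0$.

The variables $x_0\sim\mathcal N(\bar x_0,P_0)$, $w_n\sim\mathcal N(0,W)$ and $v_n\sim\mathcal N(0,I)$ are independent, and $W\succ0$. Any positive definite measurement covariance can be absorbed into $D_s$. We take $P_0$ in $\mathcal P=\{P:P\succeq W\}$, which contains every prior covariance from stage $1$ onward.

\textbf{\textit{Information:}} At the start of stage $n$, both players know $\mathcal F_n$, which consists of $z_0,\dots,z_n$ and all earlier decisions, outcomes, measurements and inputs. They choose their inputs knowing $\bar{\mathcal F}_n=(\mathcal F_n,i_n,j_n,s_n,z_{n+1},y_n)$. Section~\ref{sec:hidden} removes the defender's knowledge of $u^a$.

\textbf{\textit{Objectives:}} Write $B=[B^d\ B^a]$, $R=\operatorname{diag}(R^d,-R^a)$ and $u=(u^d,u^a)$. The following is a stationary form of the Riccati condition in \cite{HXZ}.

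\begin{assumption}\label{as:1}
The matrices $Q$ and $R^d$ are positive definite. There is $L\succeq0$ such that $R^a\succ{B^a}'LB^a$ and
\[
L=Q+A'LA-A'LBM^{-1}B'LA,\qquad M=R+B'LB .
\]
\end{assumption}

The diagonal blocks of $M$ are respectively positive and negative definite, so $M$ is invertible. The defender minimizes, and the attacker maximizes,
\begin{equation}\label{eq:cost}
J_N=\E\Big[\sum_{n=0}^{N-1}\big(x_n'Qx_n+u_n'Ru_n+o(z_n,i_n,j_n)\big)+x_N'Lx_N\Big].
\end{equation}
Here $o$ is the observation cost minus the jamming cost. Adding a constant to $o$ only shifts $J_N/N$, so we assume $o\ge0$. The terminal term does not affect the long-run average along any play with $\E|x_N|^2/N\to0$.

\textbf{\textit{Strategies:}} The strategies $\pi^d$ and $\pi^a$ may use all available information and independent private randomization. We require the conditional second moment of each input to grow at most quadratically in the available measurements and earlier inputs. All terms of \eqref{eq:cost} are then integrable.

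\begin{remark}
The model of \cite{HXZ} has one channel state, binary decisions, and $D_s=i(1-j)D$. The present model also covers sensor selection, frequency hopping, Markov fading, and finite batteries for either player.
\end{remark}

Throughout, $\bar a=\max(1,\|A\|)$ and $\omega=\lambda_{\min}(W)$. The letter $C$ denotes a finite constant that may change from line to line. The symbol $\val$ denotes the mixed value of a matrix game in which $i$ minimizes and $j$ maximizes.

\section{Theoretical Results}\label{sec:theory}

Decisions and outcomes are generated from the public history and independent randomness, so the Kalman filter applies under all strategies. Given $\mathcal F_n$, the state is Gaussian with covariance $P_n$. Given $\bar{\mathcal F}_n$, it has mean $\hat x_n$ and covariance $G_{s_n}(P_n)$. Moreover $P_{n+1}=F_{s_n}(P_n)$, where
\[
G_s(P)=P-PD_s'(D_sPD_s'+I)^{-1}D_sP,\qquad F_s(P)=AG_s(P)A'+W .
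\]
In the semidefinite order, $G_s(P)$ is the minimum over $\Xi$ of $(I-\Xi D_s)P(I-\Xi D_s)'+\Xi\Xi'$. Hence $G_s$ is monotone, $0\preceq G_s(P)\preceq P$, and $G_s(tP)\preceq tG_s(P)$ for $t\ge1$. The same formula shows that
\begin{equation}\label{eq:blind}
P\succeq X\succeq0\ \text{ and }\ D_sX=0\quad\Longrightarrow\quad G_s(P)\succeq X .
\end{equation}
We will also use the growth bound
\begin{equation}\label{eq:growth}
\Tr F_s(P)\le(1+\bar a^2)\Tr P,\qquad P\in\mathcal P .
\end{equation}

\begin{definition}
An observation strategy of the defender, which may depend on $(z_0,P_0)$, is \emph{stabilizing} if there are $C$ and $\theta\in(0,1)$ such that
\begin{equation}\label{eq:stab}
\E\Tr P_n\le C(\theta^n\Tr P_0+1)
\end{equation}
for all $n$, all initial conditions and all strategies of the attacker.
\end{definition}

\begin{definition}\label{def:eq}
A pair $(\pi^{d*},\pi^{a*})$ is a \emph{long-run equilibrium with value $g$} if there is $C$ such that
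\[
J_N(\pi^{d*},\pi^a)\le Ng+C(|\bar x_0|^2+\Tr P_0),\qquad J_N(\pi^d,\pi^{a*})\ge Ng-C
\]
for all $N$, all initial conditions and all $\pi^d,\pi^a$.
\end{definition}

For stationary strategies these bounds hold after every history, so the equilibrium is subgame perfect for the average cost.

\subsection{Control Strategies}

We begin with the stationary version of the separation result in \cite{HXZ}. There, the covariance is weighted by a matrix that can be indefinite. A telescoping term turns this weight into a positive stage cost.

\begin{proposition}\label{pr:sep}
Let Assumption~\ref{as:1} hold, and put $K=-M^{-1}B'LA$, with block rows $K^d$ and $K^a$. Then $L\succeq Q$. Define
\[
\ell_s(P)=\Tr QG_s(P)+\Tr L\big(P-G_s(P)\big),\qquad r_n=\ell_{s_n}(P_n)+o(z_n,i_n,j_n).
\]
With $\delta_n=u_n-K\hat x_n$, every strategy pair satisfies
\begin{equation}\label{eq:sep}
J_N=\bar x_0'L\bar x_0+\E\Big[\sum_{n<N}(r_n+\delta_n'M\delta_n)+\Tr LP_N\Big].
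\end{equation}
The term $\delta_n'M\delta_n$ is nonpositive if $u^d_n=K^d\hat x_n$ and nonnegative if $u^a_n=K^a\hat x_n$.
\end{proposition}

\begin{proof}
Completing the square gives
\[
x'Qx+u'Ru+(Ax+Bu)'L(Ax+Bu)=x'Lx+(u-Kx)'M(u-Kx).
\]
At $u=(K^dx,0)$, the left side is at least $x'Qx$ and the right side is at most $x'Lx$. Thus $L\succeq Q$.

Now apply the identity along \eqref{eq:plant}. Given $\bar{\mathcal F}_n$, the input $u_n$ is independent of $x_n-\hat x_n$. Therefore
\[
J_N=\E x_0'Lx_0+\E\sum_{n<N}\big(\Tr LW+\Tr K'MKG_{s_n}(P_n)+o(z_n,i_n,j_n)+\delta_n'M\delta_n\big).
\]
Since $K'MK=Q+A'LA-L$, the two traces add up to $\ell_{s_n}(P_n)+\Tr LP_{n+1}-\Tr LP_n$. Summing gives \eqref{eq:sep}. The signs follow from those of the diagonal blocks of $M$.
\end{proof}

It remains to study the game on $(z_n,P_n)$ with stage cost $r_n$. With $c=\lambda_{\min}(Q)$, this cost satisfies
\begin{equation}\label{eq:coercive}
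c\Tr P_n\le r_n\le C\Tr P_n .
\end{equation}

\subsection{The Minimax Hautus Test}

A vector $\xi\in\mathbb C^q$ is \emph{unseen for $n$ stages} if $D_{s_k}A^k\xi=0$ for $0\le k<n$. Consider the finite game in which $\xi$ is announced and the payoff is the probability of this event. For $f:\mathcal Z\to[0,\infty)$, set
\[
(\Psi_\xi f)(z)=\val_{i,j}\sum_{s,z'}\kappa(s,z'\mid z,i,j)\,\mathbf 1\{D_s\xi=0\}f(z').
\]
By backward induction \cite{Sha}, the value of this game at the worst initial channel state is
\[
b_n(\xi)=\max_z\big(\Psi_\xi\Psi_{A\xi}\cdots\Psi_{A^{n-1}\xi}\mathbf 1\big)(z).
\]
The operators are monotone and positively homogeneous, which gives two properties.
\begin{itemize}
\item[(B1)] $b_{n+m}(\xi)\le b_n(\xi)\,b_m(A^n\xi)$, and $b_n(\xi)\le1$.
\item[(B2)] If $D_sA^k\xi=0$ implies $D_sA^k\tilde\xi=0$ for all $s$ and all $k<n$, then $b_n(\xi)\le b_n(\tilde\xi)$.
\end{itemize}

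Let $p$ be the least positive integer such that $\lambda^p=\tilde\lambda^p$ whenever $\lambda,\tilde\lambda$ are nonzero eigenvalues of $A$ whose ratio is a root of unity. Suppose $A^pe=\mu e$ with $\mu\ne0$. By (B1), the sequence $b_{kp}(e)$ is submultiplicative in $k$. We can therefore define
\begin{equation}\label{eq:Lambda}
\beta(e)=\lim_{k\to\infty}b_{kp}(e)^{1/k},\qquad
\Lambda=\max\big\{|\mu|^2\beta(e):A^pe=\mu e,\ e\in\mathbb C^q\setminus\{0\},\ \mu\ne0\big\}.
\end{equation}
We set $\Lambda=0$ if $A$ is nilpotent. The maximum is over finitely many numbers, because $\beta(e)$ depends only on the $p$ sets $\{s:D_sA^ke=0\}$, $0\le k<p$.

\begin{theorem}\label{th:test}
For every $A$ and every finite-state channel of Section~\ref{sec:model}, the following are equivalent.
\begin{itemize}
\item[(a)] $\Lambda<1$.
\item[(b)] For every nonzero $\xi\in\mathbb R^q$, there is $n$ with $b_n(\xi)|A^n\xi|^2<\frac12|\xi|^2$.
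\item[(c)] The defender has a stabilizing observation strategy.
\end{itemize}
\end{theorem}

The key step passes from one direction to all directions. Let
\[
\mathcal N_t=\{x\in\mathbb R^q:D_{s_k}A^kx=0\text{ for }0\le k<t\}.
\]
Let $\mathcal G_n$ be generated by $\mathcal F_n$, $x_0$ and the entire sequences $(w_k)$ and $(v_k)$. It contains no current or future draw of the defender or the channel. The defender's matrix-game guarantees therefore hold conditionally on $\mathcal G_n$, even against an attacker who knows $\mathcal G_n$.

\begin{lemma}\label{le:block}
Under (b), there are a block length $H$ and an observation strategy, using only channel states and outcomes, such that
\[
\E\big[\|A^H|_{\mathcal N_H}\|^2\,\big|\,\mathcal G_0\big]\le\tfrac14
\]
from every channel state and against every attacker who knows $\mathcal G_n$ at stage $n$.
\end{lemma}

\begin{proof}
\emph{Step 1: pursuing one vector.} Fix a unit vector $\tilde\xi$ and an $n$ given by (b). For $\xi$ near $\tilde\xi$, every nonzero $D_sA^k\tilde\xi$ with $k<n$ remains nonzero at $\xi$. By (B2), $b_n(\xi)\le b_n(\tilde\xi)$, so the same $n$ works near $\tilde\xi$. By compactness and scaling, (b) holds with integers $1\le n(\xi)\le\bar n$.

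To \emph{pursue} $\xi$, the defender plays optimally in the $n(\xi)$-stage game for $\xi$. She then does the same for $A^{n(\xi)}\xi$, and so on, playing arbitrarily if the vector becomes zero. By stage $m$, at least $\lfloor m/\bar n\rfloor$ segments are complete, and fewer than $\bar n$ further stages have elapsed. Multiplying the inequalities in (b) gives
\begin{equation}\label{eq:pursuit}
|A^m\xi|^2\,\mathbb P(\xi\text{ is unseen for }m\text{ stages})\le C_0\theta_0^m|\xi|^2,
\end{equation}
where $\theta_0=2^{-1/\bar n}$ and $C_0=2\bar a^{2\bar n}$. The bound holds conditionally on any past and from any channel state.

\emph{Step 2: choosing the vector.} Fix $H$ and a nonzero subspace $U$. We claim that some unit vector $\xi\in U$ satisfies
\begin{equation}\label{eq:bang}
|A^m\xi|\ge\|A^m|_U\|/H,\qquad 0\le m<H .
\end{equation}
Let $e_m\in U$ be a unit top right singular vector of $A^m|_U$. Following \cite{Bang}, choose the signs of the $e_m$ to maximize the norm of $\zeta=\sum_{m<H}e_m$. The inequality $|\zeta-2e_m|\le|\zeta|$ gives $\langle\zeta,e_m\rangle\ge1$. Since $|\zeta|\le H$, the vector $\xi=\zeta/|\zeta|$ has $\langle\xi,e_m\rangle\ge1/H$. This proves \eqref{eq:bang}.

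\emph{Step 3: the strategy.} Divide the block into phases, the first of which starts at $0$. At the start $t$ of a phase, let $U_t=A^t\mathcal N_t$. If $U_t=\{0\}$, play arbitrarily until $H$. Otherwise choose $\xi\in U_t$ as in \eqref{eq:bang} and pursue it. The phase ends after the first stage at which $\xi$ is seen, or at $H$. If it ends before $H$, the next subspace has smaller dimension.

Let $\Gamma_t$ be the norm of $A^{H-t}$ restricted to $A^t\mathcal N_H$. Then $\Gamma_H\le1$. Since $A^t\mathcal N_H\subseteq U_t$, we also have
\[
\Gamma_t\le\|A^m|_{U_t}\|\,\Gamma_{t+m}.
\]
Put $C_H=\bar a^2C_0H^3/\theta_0\ge1$. We show by induction on $l$ that, at the start of a phase with $\dim U_t\le l$,
\begin{equation}\label{eq:induct}
\E[\Gamma_t^2\mid\mathcal G_t]\le C_H^{\,l}\,\theta_0^{H-t}.
\end{equation}
For $l=0$ we have $\Gamma_t=0$. Suppose $U_t\neq\{0\}$. If the phase has length $m$, then $\xi$ was unseen for $m-1$ stages. By \eqref{eq:bang} and \eqref{eq:pursuit},
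\[
\|A^m|_{U_t}\|^2\,\mathbb P(\text{length}=m\mid\mathcal G_t)\le\bar a^2H^2C_0\theta_0^{m-1}.
\]
On this event, $\E[\Gamma_{t+m}^2\mid\mathcal G_{t+m}]\le C_H^{\,l-1}\theta_0^{H-t-m}$. This follows from the induction hypothesis if $t+m<H$, and from $\Gamma_H\le1$ otherwise. Summing over the at most $H$ values of $m$ proves \eqref{eq:induct}.

Finally, $C_H^{\,q}\theta_0^H\to0$ as $H\to\infty$, because $C_H$ is polynomial in $H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:test}]
\emph{(a)$\Rightarrow$(b).} We use the Skolem--Mahler--Lech theorem \cite{Lech} in the following form. Consider a finite sum $\sum_l\pi_l(k)\mu_l^k$ with complex polynomials $\pi_l$ and nonzero $\mu_l$, no two of which have a root of unity as their ratio. Then the sum vanishes for every $k\in\mathbb N$ or for only finitely many. By the choice of $p$, the distinct nonzero eigenvalues of $A^p$ satisfy this hypothesis.

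Fix $\xi\ne0$. We may assume that $A^n\xi\ne0$ for all $n$. For each $s$ and $0\le m<p$, the entries of $D_sA^{m+pk}\xi$ are sums of the above form when $k\ge q$. Hence there is $k_0$ such that each of these finitely many vector sequences is either always zero or never zero for $k\ge k_0$.

Let $\tilde\xi=A^{pk_0}\xi$, and let $\mathcal K$ be the complex span of $\{A^{pk}\tilde\xi:k\ge0\}$. This space is $A^p$-invariant. Choose an eigenvector $e\in\mathcal K$ of $A^p$ whose eigenvalue $\mu$ has the largest modulus on $\mathcal K$. Then $\mu\ne0$ and $\limsup_k|A^{pk}\tilde\xi|^{1/k}\le|\mu|$.

If $D_sA^{m+pk}\tilde\xi=0$ for one $k\ge0$, then $D_sA^m$ vanishes on $\mathcal K$, and so $D_sA^{m+pk}e=0$. Properties (B1) and (B2) now give
\[
b_{p(k_0+k)}(\xi)\,|A^{p(k_0+k)}\xi|^2\le b_{pk}(e)\,|A^{pk}\tilde\xi|^2 .
\]
The right side tends to zero because $|\mu|^2\beta(e)<1$.

\emph{(b)$\Rightarrow$(c).} Repeat the strategy of Lemma~\ref{le:block} on consecutive blocks. We construct an estimator, which we describe on the first block.

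Let $\check x$ be an estimate of $x_0$, with error $\tilde x_0=x_0-\check x$. Subtract from each measurement the response to $\check x$ and to the known inputs. The stacked residual is $\varrho=O\tilde x_0+\eta$, where $O$ stacks the matrices $D_{s_k}A^k$ and $\eta$ is linear in the noises of the block. Estimate $x_H$ by $A^H(\check x+O^\dagger\varrho)$ plus the response to the known inputs, where $O^\dagger$ is the pseudoinverse. The new error is
\[
\tilde x_H=A^H(I-O^\dagger O)\tilde x_0-A^HO^\dagger\eta+\sum_{k<H}A^{H-1-k}w_k .
\]
Here $I-O^\dagger O$ is the orthogonal projector onto $\mathcal N_H$. There are only finitely many outcome sequences of length $H$, so the noise coefficients are bounded. Thus, on every sample path,
\begin{equation}\label{eq:block}
|\tilde x_H|^2\le2\|A^H|_{\mathcal N_H}\|^2|\tilde x_0|^2+C\sum_{k<H}(|w_k|^2+|v_k|^2).
\end{equation}
The error at the start of block $k$ is $\mathcal G_{kH}$-measurable. Lemma~\ref{le:block} therefore yields $\E|\tilde x_{(k+1)H}|^2\le\frac12\E|\tilde x_{kH}|^2+C$. Start from $\check x=\bar x_0$. Since the conditional mean minimizes the mean-square error,
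\[
\E\Tr P_{kH}\le\E|\tilde x_{kH}|^2\le2^{-k}\Tr P_0+C .
\]
Together with \eqref{eq:growth}, this proves \eqref{eq:stab}.

\emph{(c)$\Rightarrow$(a).} Let $A^pe=\mu e$ with $|e|=1$ and $\mu\ne0$. Take $P_0=W+t\operatorname{Re}(ee^*)$. If $e$ is unseen for $n$ stages, so are its real and imaginary parts. Then \eqref{eq:blind} gives $\Tr P_n\ge t|A^ne|^2$. From a suitable channel state, the attacker can give this event probability at least $b_n(e)$. Hence, for $n=kp$,
\[
t|\mu|^{2k}b_{kp}(e)\le C\big(\theta^{kp}(\Tr W+t)+1\big).
\]
Divide by $t$ and let $t\to\infty$. Taking $k$th roots and letting $k\to\infty$ gives $|\mu|^2\beta(e)\le\theta^p<1$.
\end{proof}

\begin{remark}
The test lets the defender devote the whole channel to a different strategy for each eigenvector. Theorem~\ref{th:test} shows that sharing the channel among all directions does not change the threshold. The sharing costs only the polynomial factor $C_H^{\,q}$ in \eqref{eq:induct}.
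\end{remark}

\subsection{The Observation and the Jamming Strategies}

For $f:\mathcal Z\times\mathcal P\to\mathbb R$, define the Shapley operator
\[
(\T f)(z,P)=\val_{i,j}\sum_{s,z'}\kappa(s,z'\mid z,i,j)\big[\ell_s(P)+o(z,i,j)+f(z',F_s(P))\big].
\]
It is monotone and commutes with the addition of constants. The iterate $\T^N0$ is the value of the game with payoff $\E\sum_{n<N}r_n$. We seek a number $g$ and a function $h$ such that, for some $C$,
\begin{equation}\label{eq:erg}
g+h=\T h,\qquad 0\le h(z,P)\le C\Tr P .
\end{equation}

A nonempty set of channel states is a \emph{dominion} of a player if, at each of its states, that player has an action that keeps the next state in the set almost surely, whatever the opponent does. The channel is \emph{connected} if every dominion of the defender meets every dominion of the attacker. This is the condition used in the ergodic theory of finite-state games \cite{AGH}. The channel is \emph{irreducible} if $\mathcal Z$ is the defender's only dominion.

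Irreducible channels are connected. They include all memoryless channels and all channels whose state follows an uncontrolled irreducible Markov chain.

\begin{theorem}\label{th:value}
Let Assumption~\ref{as:1} hold, and let the channel be connected.
\begin{itemize}
\item[(i)] Equation \eqref{eq:erg} has a solution if and only if $\Lambda<1$.
\item[(ii)] Given a solution, let each player use an optimal mixed action of the matrix game $(\T h)(z_n,P_n)$, together with $u^d_n=K^d\hat x_n$ and $u^a_n=K^a\hat x_n$. These stationary strategies form a long-run equilibrium with value $g$. The defender's observation strategy is stabilizing.
\item[(iii)] If the channel is irreducible and $\Lambda\ge1$, then $\frac1N\sup_{\pi^a}\inf_{\pi^d}J_N\to\infty$ from every initial condition.
\end{itemize}
\end{theorem}

The proof uses three lemmas. They hold for arbitrary matrices $L\succeq Q\succ0$ in the definition of $\ell_s$. For $P,\tilde P\in\mathcal P$, let $d(P,\tilde P)$ be the least $d\ge0$ such that $P\preceq(1+d)\tilde P$ and $\tilde P\preceq(1+d)P$. Note that $d(P,\tilde P)\le\|P-\tilde P\|/\omega$.

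\begin{lemma}\label{le:ric}
Let $\varepsilon=\omega/(1+\bar a^2)$ and $d=d(P,\tilde P)$. For every $s$,
\[
|\ell_s(\tilde P)-\ell_s(P)|\le2\|L\|\,d\Tr P,\qquad
d\big(F_s(P),F_s(\tilde P)\big)\le\Big(1-\frac{\varepsilon}{\Tr P}\Big)d .
\]
\end{lemma}

\begin{proof}
The matrices $G_s(P)$ and $G_s(\tilde P)$ are also within a factor $1+d$ of each other. Thus $\pm(\tilde P-P)\preceq dP$ and $\pm(G_s(\tilde P)-G_s(P))\preceq dG_s(P)$. The first bound follows from $\ell_s(P)=\Tr LP-\Tr(L-Q)G_s(P)$.

Put $X=AG_s(P)A'$, $\tilde X=AG_s(\tilde P)A'$ and $k=\bar a^2\Tr P/\omega$. Then
\[
\pm(\tilde X-X)\preceq dX\preceq dkW,\qquad X-\tilde X\preceq d\tilde X .
\]
Average these bounds with weights $\tau=k/(1+k)$ and $1-\tau$. Since $(1-\tau)k=\tau$, we obtain
\[
\tilde X-X\preceq\tau d(X+W),\qquad X-\tilde X\preceq\tau d(\tilde X+W).
\]
Finally, $1-\tau\ge\varepsilon/\Tr P$ because $\Tr P\ge\omega$.
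\end{proof}

The contraction weakens as the covariance grows. The next proof offsets this against the large stage cost paid at a large covariance.

\begin{lemma}\label{le:exist}
Fix $(z_0,P_0)$ and let $\gamma=\liminf_N\frac1N(\T^N0)(z_0,P_0)$. Equation \eqref{eq:erg} has a solution in each of the following cases:
\begin{itemize}
\item[(A)] the channel is irreducible and $\gamma<\infty$;
\item[(B)] the channel is connected and $\Lambda<1$.
\end{itemize}
\end{lemma}

\begin{proof}
In case (B), Theorem~\ref{th:test} and \eqref{eq:coercive} also give $\gamma<\infty$. Fix a discount factor $\alpha\in[\frac12,1)$ and put $\gamma_1=\gamma+1$. The constants below do not depend on $\alpha$.

\emph{Step 1: the discounted value is finite somewhere.} Let $\T_n$ be $\T$ with the stage cost capped at $n$. Define $f_0=0$ and $f_{n+1}=\T_n(\alpha f_n)$. These functions are bounded, continuous and nondecreasing in $n$. Let $f$ be their limit, which may take the value $+\infty$. We have
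\begin{equation}\label{eq:sub}
f_n\le\T(\alpha f_n)\le\T f_n-(1-\alpha)\inf f_n .
\end{equation}
Iterating gives $N(1-\alpha)\inf f_n\le\T^N0+\sup f_n$. Hence $(1-\alpha)\inf f_n\le\gamma$.

Also $f_{n+1}\ge\min(c\Tr P,n)$. For large $n$, the sets $\{f_n\le\gamma_1/(1-\alpha)\}$ are therefore nonempty, compact and nested. Consequently $m_\alpha=\inf f$ satisfies $0\le(1-\alpha)m_\alpha\le\gamma_1$. Put $h_\alpha=f-m_\alpha$.

\emph{Step 2: a drift inequality.} Suppose $f(z,P)<\infty$. Let $\sigma$ be a limit point of the defender's optimal mixed actions in the games $\T_n(\alpha f_n)(z,P)$. Write $r$ for the stage cost at $(z,P)$. By Fatou's lemma, for every $j$,
\begin{equation}\label{eq:super}
\E_{\sigma,j}\big[r+\alpha f(z',F_s(P))\big]\le f(z,P).
\end{equation}
In particular, $f$ is finite at every successor of positive probability, and
\begin{equation}\label{eq:drift}
0\le\alpha\,\E_{\sigma,j}h_\alpha(z',F_s(P))\le h_\alpha(z,P)-c\Tr P+\gamma_1 .
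\end{equation}

\emph{Step 3: comparison.} Put $C_1=(2\|L\|+1)/c$ and $C_2=(C_1\gamma_1)^2/(4\varepsilon)$. We claim that, whenever $f(z,P)<\infty$ and $\tilde P\in\mathcal P$,
\[
f_n(z,\tilde P)\le f(z,P)+d(P,\tilde P)\big(C_1h_\alpha(z,P)+C_2\big).
\]
This is clear for $n=0$. For the induction step, let the defender use at $(z,\tilde P)$ the mixed action $\sigma$ that belongs to $(z,P)$. Write $t=\Tr P$, $d=d(P,\tilde P)$ and $\bar h=h_\alpha(z,P)$. The induction hypothesis, Lemma~\ref{le:ric}, \eqref{eq:super} and \eqref{eq:drift} give
\begin{align*}
f_{n+1}(z,\tilde P)-f(z,P)
&\le d\Big[2\|L\|t+\Big(1-\frac\varepsilon t\Big)\big(C_1(\bar h-ct+\gamma_1)+C_2\big)\Big]\\
&\le d\Big[C_1\bar h+C_2+C_1\gamma_1-t-\frac{\varepsilon C_2}{t}\Big].
\end{align*}
The second line uses $\bar h-ct+\gamma_1\ge0$. Since $t+\varepsilon C_2/t\ge2\sqrt{\varepsilon C_2}=C_1\gamma_1$, the claim follows. Letting $n\to\infty$, we obtain
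\begin{equation}\label{eq:comp}
h_\alpha(z,\tilde P)\le h_\alpha(z,P)+\frac{\|P-\tilde P\|}{\omega}\big(C_1h_\alpha(z,P)+C_2\big).
\end{equation}

\emph{Step 4: the states where $h_\alpha$ stays bounded form a dominion.} Choose a sequence $\alpha\to1$ along which, for each $z$, the numbers $h_\alpha(z,W)$ either are bounded or tend to infinity. Let $Y$ be the set of states of the first kind. By \eqref{eq:comp},
\begin{equation}\label{eq:Y}
h_\alpha(z,P)\le C\Tr P,\qquad z\in Y .
\end{equation}
Conversely, suppose that $h_\alpha(z,P_\alpha)$ is bounded along a subsequence, for some matrices $P_\alpha$. Then \eqref{eq:drift} bounds $\Tr P_\alpha$, and \eqref{eq:comp} shows that $z\in Y$. Since $\inf h_\alpha=0$ and $\mathcal Z$ is finite, $Y$ is nonempty.

Fix $z\in Y$. At $(z,W)$, some action $i$ is a most likely action under $\sigma$ for infinitely many $\alpha$. By \eqref{eq:drift}, $h_\alpha$ is bounded along this subsequence at every successor that $i$ can produce against any $j$. The channel states of all these successors lie in $Y$. Hence $Y$ is a dominion of the defender.

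\emph{Step 5: $Y=\mathcal Z$.} In case (A) this is immediate. In case (B), start from $Y$ and repeatedly add a state at which, for every $j$, some $i$ enters the current set with positive probability. If this process stopped before reaching $\mathcal Z$, the remaining states would form a dominion of the attacker disjoint from $Y$. So the process reaches $\mathcal Z$. By playing uniformly at random, the defender therefore visits $Y$ within $|\mathcal Z|$ stages with probability at least some $\nu>0$.

Let the defender play in rounds of a fixed length $n_1>|\mathcal Z|$. Each round consists of $|\mathcal Z|$ uniformly random stages followed by a stabilizing strategy. By \eqref{eq:growth} and \eqref{eq:stab}, we can choose $n_1$ so that
\[
\E[\Tr P_{(k+1)n_1}\mid\mathcal F_{kn_1}]\le\tfrac12\Tr P_{kn_1}+C .
\]
Start from $(z,W)$, and let $\tau$ be the first time in $Y$. Then $\mathbb P(\tau\ge kn_1)\le(1-\nu)^k$. The numbers $t_k=\E[\mathbf 1\{\tau\ge kn_1\}\Tr P_{kn_1}]$ satisfy $t_{k+1}\le\frac12t_k+C(1-\nu)^k$, so they are summable. By \eqref{eq:growth}, $\E\sum_{k\le\tau}\Tr P_k\le C$ against every attacker.

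Let the attacker play optimally in the matrix games $\T f_n$. The function $f_n$ is bounded, and $f_n\le\T f_n$ by \eqref{eq:sub}. Optional stopping, \eqref{eq:coercive} and \eqref{eq:Y} give
\[
f_n(z,W)\le\E\Big[\sum_{k<\tau}r_k+f_n(z_\tau,P_\tau)\Big]\le m_\alpha+C .
\]
Letting $n\to\infty$ shows that $z\in Y$.

\emph{Step 6: the limit.} Now $f$ is finite everywhere. Passing to the limit in the finite matrix games gives $f=\T(\alpha f)$, or equivalently
\[
(1-\alpha)m_\alpha+h_\alpha=\T(\alpha h_\alpha).
\]
By \eqref{eq:comp} and \eqref{eq:Y}, the functions $h_\alpha$ are uniformly bounded and uniformly Lipschitz on bounded sets. By the Arzel\`a--Ascoli theorem, along a subsequence, $h_\alpha\to h$ locally uniformly and $(1-\alpha)m_\alpha\to g$. The pair $(g,h)$ solves \eqref{eq:erg}.
\end{proof}

\begin{lemma}\label{le:verify}
Let $(g,h)$ solve \eqref{eq:erg}. The defender's optimal mixed actions in $\T h$ form a stabilizing strategy and guarantee $\E\sum_{n<N}r_n\le Ng+h(z_0,P_0)$. The attacker's optimal mixed actions guarantee $\E\sum_{n<N}r_n\ge Ng-C$.
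\end{lemma}

\begin{proof}
Only countably many states are reachable from a given one, so any selection of optimal actions defines a strategy. Write $h_n=h(z_n,P_n)$. Since $\T h\ge c\Tr P+\inf h$, we have $g\ge0$ and $c\Tr P_n\le g+h_n$.

The defender guarantees $\E[r_n+h_{n+1}\mid\mathcal F_n]\le g+h_n$. Summing gives her cost bound. By \eqref{eq:coercive} and \eqref{eq:erg}, $r_n\ge(1-\theta)h_n$ for some $\theta\in(0,1)$. Thus $\E h_{n+1}\le\theta\,\E h_n+g$, which implies \eqref{eq:stab}.

The attacker guarantees the reverse inequality. Hence $\Delta_N=\E\sum_{n<N}r_n-Ng$ satisfies $\Delta_N\ge-\E h_N$. The right side may be unbounded, but \eqref{eq:growth} and \eqref{eq:coercive} give $h_N\le C_3r_{N-1}$ for a constant $C_3$. Since $\E r_{N-1}=\Delta_N-\Delta_{N-1}+g$, we obtain
\[
(1+C_3)\Delta_N\ge C_3\Delta_{N-1}-C_3g .
\]
Starting from $\Delta_0=0$, induction yields $\Delta_N\ge-C_3g$.
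\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:value}]
If $\Lambda<1$, Lemma~\ref{le:exist}(B) provides a solution. Conversely, a solution gives a stabilizing strategy by Lemma~\ref{le:verify}, so $\Lambda<1$ by Theorem~\ref{th:test}. This proves (i).

For (ii), insert the bounds of Lemma~\ref{le:verify} into \eqref{eq:sep}. The term $\E\Tr LP_N$ is always nonnegative, and it is at most $C\Tr P_0$ under the defender's strategy.

For (iii), the attacker guarantees $J_N\ge(\T^N0)(z_0,P_0)$ by using $u^a_n=K^a\hat x_n$ and an optimal $N$-stage jamming strategy. If the conclusion failed, then $\gamma<\infty$ at some initial state. Lemma~\ref{le:exist}(A) and part (i) would then give $\Lambda<1$.
\end{proof}

\subsection{Hidden Physical Attacks}\label{sec:hidden}

So far the defender has seen the physical attack, as in \cite{HXZ}. We now consider a \emph{covert} attacker. It hides $u^a$, knows $x_0$ and all past and future noise, and sees the public history. It may use all this information to coordinate its inputs with its jamming.

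\begin{theorem}\label{th:hidden}
Let $(A,B^d)$ be stabilizable. If $\Lambda<1$, there is a defense such that, for every covert attacker and every $N$,
\begin{equation}\label{eq:gain}
\sum_{n<N}\E\big(|x_n|^2+|u^d_n|^2\big)\le C\Big(\E|x_0|^2+N+\sum_{n<N}\E|u^a_n|^2\Big).
\end{equation}
If the channel is irreducible and $\Lambda\ge1$, no defense achieves \eqref{eq:gain}, even against attackers who only jam and use only public information.
\end{theorem}

\begin{proof}
Use the block strategy and the estimator from Theorem~\ref{th:test}, starting at $\check x=0$. Treat $w_n+B^au^a_n$ as the process noise. Lemma~\ref{le:block} allows this attacker, and \eqref{eq:block} holds on every path. Hence
\[
\E|\tilde x_{(k+1)H}|^2\le\tfrac12\E|\tilde x_{kH}|^2+C\sum_{n=kH}^{(k+1)H-1}\big(1+\E|u^a_n|^2\big).
\]
Within a block, propagate the estimate by $\check x_{n+1}=A\check x_n+B^du^d_n$. Its error is a bounded linear function of the error at the start of the block and of the intervening $w$ and $u^a$. Summing, we find that $\sum_{n<N}\E|\tilde x_n|^2$ obeys a bound of the form \eqref{eq:gain}.

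Choose $K_0$ such that $A+B^dK_0$ is stable, and set $u^d_n=K_0\check x_n$. Then
\[
x_{n+1}=(A+B^dK_0)x_n-B^dK_0\tilde x_n+B^au^a_n+w_n .
\]
A stable linear system has finite $\ell_2$ gain, which proves \eqref{eq:gain}.

For the converse, suppose \eqref{eq:gain} holds whenever $u^a=0$. Take $Q=L=I$ and $o=0$ in $\T$, so that $r_n=\Tr P_n$. Since $\E\Tr P_n\le\E|x_n|^2$, we get $\gamma<\infty$. Lemmas~\ref{le:exist}(A) and \ref{le:verify} give a stabilizing strategy, so $\Lambda<1$.
\end{proof}

\begin{remark}
By \eqref{eq:gain}, the running cost per stage stays bounded above under covert attacks when $R^a$ is sufficiently large. We do not determine the least such $R^a$ or an equilibrium of the covert game.
\end{remark}

\subsection{Computation}

The test involves no covariance matrices, noise levels or prices. For a memoryless channel, it reduces to finitely many matrix games, each of which is a linear program.

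\begin{corollary}\label{co:memoryless}
Suppose $|\mathcal Z|=1$, so that $b_1(\xi)=\val_{i,j}\mathbb P(D_s\xi=0\mid i,j)$. Then $\Lambda<1$ if and only if
\[
|\mu|^2\prod_{k=0}^{p-1}b_1(A^ke)<1\qquad\text{whenever }A^pe=\mu e,\ e\ne0 .
\]
If $p=1$, the condition is $|\lambda|^2b_1(e)<1$ for every eigenpair $(\lambda,e)$ of $A$.
\end{corollary}

\begin{proof}
With one channel state, $\Psi_\xi$ is multiplication by $b_1(\xi)$.
\end{proof}

When a fixed measurement always arrives, $b_1(\xi)=\mathbf 1\{D\xi=0\}$, and the test is the classical Hautus condition for detectability. Whenever \eqref{eq:erg} has a solution, Lemma~\ref{le:verify} also gives an error bound for value iteration:
\[
\Big|\tfrac1N(\T^N0)(z,P)-g\Big|\le\frac{C\Tr P}{N}.
\]

\section{Numerical Study}\label{sec:num}

The following thresholds are computed exactly. Statements about the value are made under Assumption~\ref{as:1}.

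\textbf{\textit{The original channel:}} In \cite{HXZ} the attacker can block every packet, so $b_1\equiv1$. The game has a finite long-run value and a stationary equilibrium exactly when $A$ has spectral radius below $1$.

Suppose instead that jamming succeeds with probability $\epsilon\in(0,1)$. Then $b_1(\xi)=\epsilon$ if $D\xi\ne0$, and $b_1(\xi)=1$ otherwise. Corollary~\ref{co:memoryless} becomes the eigenvalue-cycle condition of \cite{PS}. For example, take $A=\operatorname{diag}(2,-2)$ and $D=[1\ \ 1]$. Here $p=2$, and $e=(1,-1)'$ is visible only at odd stages. The test is $16\epsilon<1$.

\textbf{\textit{Dodging a jammer that must recharge:}} Keep the rule $D_s=i(1-j)D$, with a scalar plant $A=\lambda$ and $D\neq0$. Require a player who observes or jams to rest during the next stage. Either player can bring the channel to the state in which both are ready by waiting. That state lies in every dominion, so the channel is connected.

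Let $y(n)$ be the value of the $n$-stage game for $\xi=1$ when both players are ready. Then $y(0)=y(1)=1$. For $n\ge2$, a jammed observation costs the defender two stages, while a wasted jam lets her observe at the next stage. With rows (observe, wait) and columns (jam, wait),
\[
y(n)=\val\begin{bmatrix}y(n-2)&0\\0&y(n-1)\end{bmatrix},
\qquad\text{so}\qquad\frac1{y(n)}=\frac1{y(n-1)}+\frac1{y(n-2)} .
\]
The values are $1,1,\frac12,\frac13,\frac15,\frac18,\dots$. At the other channel states, the value is $y(n-1)$ or $0$ for $n\ge1$. A stabilizing strategy therefore exists exactly when
\[
\lambda^2<\frac{1+\sqrt5}{2},
\]
that is, when $|\lambda|<1.272\ldots$. In this range Theorem~\ref{th:value} supplies a stationary equilibrium. The range includes the unstable plant $\lambda=1.1$ simulated in \cite{HXZ}. Randomization is essential here, since from the ready state the attacker can jam every observation of a deterministic defender.

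\textbf{\textit{Sensor redundancy:}} Let the defender poll one sensor per stage while the attacker jams any $k\ge1$ sensors, and assume $p=1$. If an eigenvector $e$ is visible to $m\ge1$ sensors, uniform play on those sensors gives $b_1(e)=\min(1,k/m)$. The test becomes a design rule: every eigenvector with $|\lambda|\ge1$ must be visible to more than $k|\lambda|^2$ sensors. For $k=2$ and $|\lambda|=1.5$, five sensors are necessary and sufficient for that mode.

\textbf{\textit{Many modes sharing one channel:}} Let $A=\lambda I_q$. At each stage, the defender reads one coordinate over one of two frequency bands, and the attacker jams one band. Then $b_1(e)=\frac12$ for every $e\ne0$. The threshold is $\lambda^2<2$ for every dimension $q$.

Compare a defender who fixes the sequence of coordinates in advance, possibly at random. In $n$ stages, some coordinate is polled at most $n/q$ times. Against a uniformly random jammer, \eqref{eq:blind} gives $\E\Tr P_n\ge\omega\lambda^{2n}2^{-n/q}$. Every such schedule fails when $\lambda^2>2^{1/q}$. For $q=10$, these schedules fail once $|\lambda|>1.036$, while pursuit succeeds for all $|\lambda|<\sqrt2$.

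\section{Conclusions}

We have characterized when a defender can stabilize the estimation error in an LQG game whose observations are contested over a public finite-state channel. The criterion compares the growth of each mode with the value of a game in which that mode alone must be seen. Under Assumption~\ref{as:1}, it yields a stationary long-run equilibrium on connected channels. On irreducible channels it also separates finite from infinite long-run cost, including the boundary case, and hiding the physical attack does not move the threshold for finite gain.

The long-run value on channels with disjoint dominions, the least achievable gain under covert attacks, and jamming of the actuator link are not settled here.

\end{document}
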